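# Is Reward History Necessary for Robust Q-Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maity and Mitra protect Q-learning against corrupted rewards by filtering the whole reward history and then thresholding the result. We ask whether the history is needed, and find that this depends on whether all rewards must be corrupted in the same iterations. Let $H=1/(1-\gamma)$, let $\varepsilon$ be the corruption fraction, and let rewards be bounded. If all state-action pairs share one budget, as in their model, clipping alone attains the optimal corruption error $\Theta(\varepsilon H)$. If each pair has its own budget, history-based methods are unaffected. However, every algorithm that aggregates its past Bellman targets monotonically and nonexpansively then has worst-case error
$$\Omega\big(\min\{H,\ \varepsilon H+\varepsilon H^2/\log T\}\big)$$
after $T$ iterations. This covers arbitrary step sizes, target networks, iterate averaging, batching and the Huber loss, all of which need $e^{\Omega(H)}$ iterations to become optimally robust. The bound is tight: clipped Q-learning attains it with step sizes of order $H/(t\log t)$. For linear averaging rules, we also determine the dependence on the number of budgets and the rate under heavy-tailed rewards.

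## 1. Introduction

Q-learning [4] estimates the optimal state-action values of a Markov decision process (MDP) from sampled rewards and transitions. It uses each reward once. The reward is added to the current value estimate of the next state, and the resulting *target* is averaged into a table.

Maity and Mitra [1] showed that an adversary who corrupts a small fraction of the rewards can drive this table arbitrarily far from the truth. Their remedy recomputes a robust estimate of every mean reward from all past observations. Their attack, however, relies on huge rewards, which clipping removes, and many other stabilizing devices work on targets alone. This leaves two questions.

> *Q1. Can Q-learning be made robust while each reward enters only one target?*
>
> *Q2. If not, what is the exact price of doing without the reward history?*

**Contributions.** Write $H=1/(1-\gamma)$ for the effective horizon.

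- **Problem Formulation.** The adversary of [1] has one budget for the whole reward table, but the analysis there only uses a budget for each pair. We interpolate between the two with $m$ separately budgeted channels. We also define *target rules*, a broad class of algorithms that do not reuse rewards.

- **Vulnerability of All Target Rules.** With separate budgets, every target rule has error $\Omega(\min\{H,\varepsilon H^2/\log T\})$. For $T\le e^{H/32}$, its greedy policy can be suboptimal by the same amount (Theorem 3). The attack ignores the algorithm and the data, and reports only rewards in $[0,1]$.

- **Matching Rates.** With a slowly decaying gain, clipped Q-learning has corruption error $O(\varepsilon H\kappa)$, where
$$\kappa=\min\{m,\ 1+H/\log T\}\tag{1}$$
(Theorem 2). No linear target rule does better, for any $m$ (Theorem 4). A running average of the rewards removes the factor $\kappa$.

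- **Heavy Tails.** With only second moments, the optimal corruption error of linear target rules is $\Theta(H\min\{1,\sqrt{\varepsilon\kappa}\})$ (Theorem 5). For $m=1$, this recovers the guarantee of [1] without storing rewards.

**Related Work.** The closest works are [1] and its asynchronous sequels [2, 3]. The sequels assume Huber contamination, in which independent coins decide when corruption occurs. Together they identify the optimal corruption error $H\sqrt\varepsilon$ for rewards of bounded variance. The batching algorithm of [3] attains it while using each reward in only one update. Our lower bounds apply to the synchronous form of that algorithm once the adversary controls the timing.

Clipping and Huber losses are used in [10, 11, 12]. Adaptive reward poisoning is studied in [9], under a bound on the size of the perturbations rather than their frequency. Shared and separate budgets correspond to rowwise and cellwise contamination in statistics [13, 14].

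Without corruption, the maximum over actions turns noise into bias [16], and makes Q-learning less sample-efficient than policy evaluation [6]. The step size $1/t$ can make convergence exponentially slow in $H$ [7]. Our attack exploits the maximum to force a similar slowdown on every target rule. We know of no earlier lower bound of this kind.

## 2. Background and Problem Formulation

**MDP Model.** We consider finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, mean rewards $R$, and a discount factor $\gamma\in(0,1)$. Unless stated otherwise, clean rewards lie in $[-1,1]$. For a table $Q$, write $V(s)=\max_aQ(s,a)$. The optimal table solves $Q^*=R+\gamma PV^*$. All norms are sup-norms, $\varepsilon\in(0,1/2)$, and $T\ge2$.

**Synchronous Sampling.** In each round $t=1,\dots,T$, every pair $(s,a)$ generates a next state $s_t(s,a)$ and a reward $r_t(s,a)$. All these draws are independent. The learner sees $s_t(s,a)$ and a possibly corrupted reward $y_t(s,a)$.

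**Attack Model.** The pairs are partitioned into $m$ *channels*. The adversary knows the MDP and all samples up to the current round, and may replace rewards by arbitrary values. For each channel and every $t$, it may alter that channel in at most $\varepsilon t$ of the first $t$ rounds.

The model of [1] is $m=1$. We call the case $m=|\mathcal S||\mathcal A|$ *separate budgets*. The total number of corruptible entries is the same for all $m$. The proof of [1, Theorem 4] uses the budget one pair at a time, so it does not distinguish between values of $m$.

**Target Rules.** Let $\operatorname{clip}(y,G)$ be the projection of $y$ onto $[-G,G]$. A *target rule* consists of an initial value $q_0$, thresholds $G_t\in[1,\infty]$, and maps $F_t:\mathbb R^t\to\mathbb R$. Starting from $Q_0\equiv q_0$, it computes
$$z_t(s,a)=\operatorname{clip}(y_t(s,a),G_t)+\gamma V_{t-1}(s_t(s,a)),\qquad Q_t(s,a)=F_t\big(z_1(s,a),\dots,z_t(s,a)\big),$$
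and outputs $Q_T$. We require only that, for every $c\ge0$,
$$z'_u\ge z_u-c\ \text{ for all }u\le t\quad\Longrightarrow\quad F_t(z')\ge F_t(z)-c.\tag{2}$$
Equivalently, $F_t$ is monotone and nonexpansive. The rule may depend on $\gamma,\varepsilon,m,T,|\mathcal S|,|\mathcal A|$, and it may store all its targets. It is *linear* if $q_0=0$ and $F_t(z)=\sum_{u\le t}w_{t,u}z_u$, with $w_{t,u}\ge0$ and $\sum_uw_{t,u}\le1$.

Condition (2) holds for every monotone map that commutes with adding constants, and it is preserved under composition. Target rules therefore include:

- Q-learning with any deterministic step sizes in $[0,1]$;
- the Huber update $q\leftarrow q+\alpha\operatorname{clip}(z-q,G)$ with $\alpha\in[0,1]$;
- means, medians and trimmed means [15] of batches of targets;
- periodic or soft target networks, with $Q_t$ as the target table for $t<T$;
- iterate averaging, performed by $F_T$.

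The algorithm of [1] is not a target rule, because it combines old rewards with new value estimates.

> **Problem 1.** Determine the smallest worst-case error $\|Q_T-Q^*\|$ achievable by a target rule.

## 3. Motivation

A noiseless example shows the mechanism. The adversary saves its budget on each action and spends it in bursts, with the actions taking turns. The maximum then always has an attacked action to select.

> **Theorem 1.** Let $k=\lceil2/\varepsilon\rceil$. For every target rule, there are an MDP with one state, $k$ actions and deterministic rewards in $\{0,1\}$, and an attack with separate budgets, such that
> $$\|Q_T-Q^*\|\ge\tfrac12H\gamma^{\,k\log_2(2T)}.$$
> In particular, the error is at least $H/4$ if $2T\le2^{\varepsilon H/6}$.

*Proof.* Divide time into consecutive *windows*. Each of the first $k$ rounds is a window without an owner. For $i\ge0$, split the block $(2^ik,2^{i+1}k]$ into $k$ windows of length $2^i$, and let action $a$ own the $a$-th. The number $J$ of windows meeting $[1,T]$ is at most $k\log_2(2T)$.

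In the first instance, all rewards are $1$ and there is no attack. In the second, all rewards are $0$, and the adversary reports $1$ for the owner of the current window. By a time $t$ in block $i$, each action has been corrupted fewer than $2^{i+1}\le2t/k\le\varepsilon t$ times, so the attack is admissible. Mark the two runs by $+$ and $-$.

Let $e_j=H(1-\gamma^j)$, so that $e_j=1+\gamma e_{j-1}$. We show by induction on $t$ that $V_t^-\ge V_t^+-e_j$ when $t$ is in window $j$. Consider the owner of window $j$, or any action if there is no owner. Each $u\le t$ falls into one of two cases.

- Round $u$ lies in window $j$ and is corrupted. Then $z_u^-\ge z_u^+-\gamma e_j$.
- Round $u-1$ precedes window $j$. Then $z_u^-\ge z_u^+-1-\gamma e_{j-1}$.

Both deficits are at most $e_j$. All actions have equal values in the first run, so (2) completes the induction.

Hence $V_T^-+(H-V_T^+)\ge H\gamma^J$. The true values are $0$ and $H$, which proves the first claim. The second follows from $\gamma^J\ge1-J/H$ and $k\le3/\varepsilon$. ∎

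However the learner averages, the bound contracts only once per window, and there are only logarithmically many windows. We next find the exact size of this effect for all $\varepsilon$.

## 4. Clipped Q-Learning with a Slowly Decaying Gain

Write the step size as $\lambda_t/t$. A burst of $\varepsilon t$ corruptions moves an entry by about $\varepsilon\lambda_t$, which favors a small gain $\lambda_t$. Forgetting old errors at a polynomial rate calls for a gain of order $H$. We therefore start with gain $2H$, and reduce it only as fast as old errors decay.

> **Algorithm 1.** *Input:* a threshold $G\ge1$ and an integer $n$ with $2H\le n\le T$. Set $Q_0=0$. For $t=1,\dots,T$:
>
> 1. Set $\displaystyle\lambda_t=2\max\Big\{1,\ \frac{H}{1+\sum_{n<u\le t}1/u}\Big\}$ and $\alpha_t=\min\{1,\lambda_t/t\}$.
> 2. For every $(s,a)$, set
> $$Q_t(s,a)=(1-\alpha_t)Q_{t-1}(s,a)+\alpha_t\big[\operatorname{clip}(y_t(s,a),G)+\gamma V_{t-1}(s_t(s,a))\big].$$

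This is a linear target rule. For $\delta\in(0,1)$, let $L=\log(4|\mathcal S||\mathcal A|T/\delta)$.

> **Theorem 2 (Upper bound).** With $G=1$ and probability at least $1-\delta$, Algorithm 1 satisfies
> $$\|Q_T-Q^*\|\le6\varepsilon H\min\{m,\lambda_T\}+25H^{5/2}\sqrt{L/n}.$$
> If $n=\lfloor\sqrt T\rfloor$, the first term is at most $24\,\varepsilon H\kappa$.

Our main result shows that, under separate budgets, no target rule improves on the first term.

> **Theorem 3 (Lower bound for all target rules).** Suppose $T\le e^{H/32}$, and let
> $$\mathcal E=\min\Big\{\frac H{80},\ \frac{\varepsilon H^2}{10240\log T}\Big\}.$$
> There are two instances, each an MDP together with an attack under separate budgets, such that for every target rule:
>
> (a) on one of them, $\|Q_T-Q^*\|\ge\mathcal E$ with probability at least $1/3$;
>
> (b) on one of them, the greedy policy of $Q_T$, with ties broken in a fixed order, is suboptimal by at least $\mathcal E$ with probability at least $1/3$.
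>
> The MDPs have deterministic transitions, at most $H$ states and at most $2HT\log(6T)$ actions. All observed rewards lie in $[0,1]$.

The large action set serves to handle arbitrary nonlinear maps $F_t$. It affects the upper bounds only through $L$. For linear rules, a small MDP suffices.

> **Theorem 4 (Lower bound for linear rules).** There is a universal $c>0$ such that the following holds. For every $m$ and every linear target rule, some MDP with two states and $m$ actions, and some $m$-channel attack, give
> $$\mathbb E\|Q_T-Q^*\|\ge cH\min\{1,\varepsilon\kappa\}.$$

> **Corollary 1.** Let $T\ge(H/\varepsilon)^8$, and consider all MDPs with $|\mathcal S||\mathcal A|\le T^3$. Under separate budgets, the optimal worst-case expected error of a target rule is
> $$\Theta\Big(\min\Big\{H,\ \varepsilon H+\frac{\varepsilon H^2}{\log T}\Big\}\Big).$$
> With $m\le T$ channels, that of a linear target rule is $\Theta(H\min\{1,\varepsilon\kappa\})$. The constants are universal.

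The extra factor disappears if rewards may be reused, or if there is no maximum over actions.

> **Proposition 1.** For every $m$, each of the following holds with probability at least $1-\delta$.
>
> (a) Run Algorithm 1 with $G=1$ and $n=T$, replacing each clipped reward by the average of that pair's clipped rewards so far. The error is at most $2\varepsilon H+O(H^{5/2}\sqrt{L/T})$.
>
> (b) If $|\mathcal A|=1$, some linear target rule has error at most $2\varepsilon H+O(H^2\sqrt{L/T})$.

**Discussion.** For $m=1$ and $n=T$, Theorem 2 gives error $O(\varepsilon H+H^{5/2}\sqrt{L/T})$. So the history is unnecessary against the adversary stated in [1].

With separate budgets, reusing rewards saves exponentially many samples. By Theorem 3, a target rule that guarantees error $\omega\varepsilon H$, where $1\le\omega<1/(80\varepsilon)$, needs $T\ge e^{\Omega(H/\omega)}$ rounds. The rule in Proposition 1(a) reaches error $3\varepsilon H$ in $O(H^3L/\varepsilon^2)$ rounds, using one extra table. We have not optimized the statistical term, whose power of $H$ is that of [1, 5].

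**Remark 1.** Consider the batching algorithm of [3] under synchronous sampling. On the instances of Theorems 1 and 3, transitions are deterministic and its fixed clipping thresholds are inactive. Its empirical Bellman operator is then the trimmed mean of the targets in an epoch, so both theorems apply to it. This is consistent with [3], where corruption times are random.

## 5. Proof of Theorem 2

With Section 7 in mind, we allow any $G\ge1$ and assume only $\mathbb E\,r_t(s,a)^2\le1$. Let $R^G=\mathbb E\operatorname{clip}(r_t,G)$, and let $Q^G$ be the optimal table for these mean rewards. Then $\|Q^G\|\le H$. Let $Q_t^\circ$ denote the iterates on the same samples without corruption.

Put $g_t=1/\lambda_t$ and $h_t=1/\alpha_t=\max\{1,tg_t\}$. We have $1/(2H)\le g_t\le1/2$ and $0\le g_t-g_{t-1}\le1/(2Ht)$. Hence, for $t\ge2$,
$$0\le h_t-h_{t-1}\le g_{t-1}+\frac1{2H}\le1.\tag{3}$$
The weights of Algorithm 1 are $w_{t,u}=\alpha_u\prod_{u<v\le t}(1-\alpha_v)$. They sum to one because $\alpha_1=1$. By (3), $w_{t,u-1}=w_{t,u}(h_u-1)/h_{u-1}\le w_{t,u}$. So they are nondecreasing in $u$ and at most $\alpha_t$.

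Call a nonnegative sequence $\zeta$ *slow* if $\zeta_t\ge(1-\frac{\alpha_t}{2H})\zeta_{t-1}$ for all $t\ge2$. The next lemma separates the averaged perturbation from the contraction, in the manner of [5].

**Lemma 1 (Error Propagation).** *Let $\Delta_t=\sum_{u\le t}w_{t,u}(\xi_u+x_u)$ for $1\le t\le T$, where $\|x_u\|\le\gamma\|\Delta_{u-1}\|$. Suppose that $\zeta$ is slow, $\|\Delta_0\|\le\zeta_1$, and $\|\sum_uw_{t,u}\xi_u\|\le\zeta_t$ for all $t$. Then $\|\Delta_T\|\le3H\zeta_T$.*

*Proof.* Set $\zeta_0=\zeta_1$, $b_0=0$ and $b_t=\gamma\sum_uw_{t,u}\|\Delta_{u-1}\|$. Then $\|\Delta_t\|\le b_t+\zeta_t$, so
$$b_t\le(1-\alpha_t/H)b_{t-1}+\alpha_t\zeta_{t-1}.$$
If $b_{t-1}\le2H\zeta_{t-1}$, this gives $b_t\le(2H-\alpha_t)\zeta_{t-1}\le2H\zeta_t$. The claim follows by induction. ∎

**• Bounding the Sampling Error.**

**Lemma 2 (Noise Bound).** *With probability at least $1-\delta$,*
$$\|Q_T^\circ-Q^G\|\le13H^{5/2}\sqrt{L/n}+12GH^2L/n.$$

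*Proof.* The error $Q_t^\circ-Q^G$ has the form in Lemma 1, with
$$x_u=\gamma(V_{u-1}^\circ-V^G)(s_u),\qquad\xi_u=[\operatorname{clip}(r_u,G)-R^G]+\gamma[V^G(s_u)-PV^G].$$
Both brackets are centered and independent across $u$, and $\sum_uw_{t,u}^2\le\alpha_t$. Apply Bernstein's inequality to the first bracket and Hoeffding's to the second. By a union bound, with probability at least $1-\delta$, for all $t\le T$,
$$\Big\|\sum_uw_{t,u}\xi_u\Big\|\le(1+H)\sqrt{2\alpha_tL}+\tfrac43G\alpha_tL\le\nu_t:=3H\sqrt{\alpha_{t\wedge n}L}+2G\alpha_{t\wedge n}L.$$
The sequence $\nu$ changes only when $2H<t\le n$. There, $\alpha_t/\alpha_{t-1}\ge1-1/t=1-\alpha_t/(2H)$, so $\nu$ is slow. Also $\nu_1\ge H$. Apply Lemma 1 and use $\alpha_n=2H/n$. ∎

**• Bounding the Effect of the Attack.**

**Lemma 3 (Corruption Bound).** *On every sample path, $\|Q_T-Q_T^\circ\|\le6G\varepsilon H\min\{m,\lambda_T\}$.*

*Proof.* Apply Lemma 1 with $\xi_u=\operatorname{clip}(y_u,G)-\operatorname{clip}(r_u,G)$. Each entry is corrupted at most $\varepsilon t$ times by round $t$, so
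$$\Big\|\sum_uw_{t,u}\xi_u\Big\|\le2G\varepsilon t\alpha_t\le2G\varepsilon\lambda_t.$$
The sequence $\lambda$ is constant up to $n$. For $t>n$ we have $tg_t\ge1$, and
$$\frac{\lambda_t}{\lambda_{t-1}}=\frac{g_{t-1}}{g_t}\ge1-\frac1{2Htg_t}=1-\frac{\alpha_t}{2H}.$$
So $\lambda$ is slow, and Lemma 1 gives the bound $6G\varepsilon H\lambda_T$.

For the other bound, let $N_t\le\varepsilon mt$ count the rounds up to $t$ with any corruption. Let $d_t=\|Q_t-Q_t^\circ\|/(2G)$. Then
$$d_t\le(1-\alpha_t/H)d_{t-1}+\alpha_t(N_t-N_{t-1}).$$
Put $E_t=d_t-\alpha_tN_t$, so that $E_1\le0$. For $t\ge2$,
$$E_t\le(1-\alpha_t/H)E_{t-1}+N_{t-1}\alpha_t\alpha_{t-1}(h_t-h_{t-1}-1/H)\le(1-\alpha_t/H)E_{t-1}+\alpha_t\varepsilon m.$$
The last step uses (3) and $\alpha_{t-1}g_{t-1}\le1/(t-1)$. Thus $E_T\le\varepsilon mH$, and $d_T\le\varepsilon m(H+\lambda_T)\le3\varepsilon mH$. ∎

*Proof of Theorem 2.* Here $Q^G=Q^*$. If $L\le n$, add Lemmas 2 and 3. If $L>n$, the claimed bound exceeds the trivial bound $2H$. For $n=\lfloor\sqrt T\rfloor$, we have $1+\sum_{n<u\le T}1/u\ge\frac12\log T$, so $\min\{m,\lambda_T\}\le4\kappa$. ∎

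*Proof of Proposition 1.* (a) Corruption changes each running average by at most $2\varepsilon$, so $\|Q_t-Q_t^\circ\|\le2\varepsilon H$ by induction. In Lemma 2, replace Bernstein's inequality by Hoeffding's bound $\sqrt{2L/u}$ on the $u$-th clean average. The weights are nondecreasing, so
$$\sum_uw_{t,u}\sqrt{2L/u}\le\frac1t\sum_{u\le t}\sqrt{2L/u}\le2\sqrt{2\alpha_tL}.$$
Lemma 1 now applies with $\zeta=2\nu$.

(b) Take $G_t=1$, $z_0=0$ and $Q_t=z_t$ for $t<T$, and output $\bar Q=\frac1T\sum_{t<T}z_t$. Let $P_t$ be the sampled transition matrix. Summing $z_t=\operatorname{clip}(y_t,1)+\gamma P_tz_{t-1}$ over $t$ gives
$$T(I-\gamma P)(\bar Q-Q^*)=\sum_{t\le T}[\operatorname{clip}(y_t,1)-R]+\gamma\sum_{t\le T}(P_t-P)z_{t-1}-z_T.$$
Since $\|z_t\|\le H$, the Azuma–Hoeffding inequality bounds the right side by $2\varepsilon T+O(H\sqrt{TL})$. Finally, $\|(I-\gamma P)^{-1}\|=H$. ∎

## 6. Proofs of the Lower Bounds

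**• Arbitrary Target Rules.** For small $\varepsilon$, the adversary can corrupt only part of each window, so it must hide in reward noise. The comparison in Theorem 1 then fails, because different actions have different noise. We instead compare both runs with one deterministic sequence of quantiles.

*Proof of Theorem 3.* Set
$$p=\min\Big\{\frac14,\frac{\varepsilon H}{512\log T}\Big\},\qquad\theta=\frac p4,\qquad\beta=\frac1{6T},\qquad K=\lceil12T\log(6T)\rceil.$$
Then $\mathcal E=Hp/20$. The assumption $2\le T\le e^{H/32}$ gives $p\ge\varepsilon/16$ and $H>22$.

**Step 1: Windows.** Let $t_0=0$, and define
$$b_j=\lfloor\varepsilon t_{j-1}\rfloor,\qquad\ell_j=\Big\lfloor\frac{b_j+1}{4p}\Big\rfloor\ge1,\qquad t_j=t_{j-1}+\ell_j,\qquad W_j=(t_{j-1},t_j].$$
Let $J$ be the first index with $t_J\ge T$. Since $\ell_j\ge(1+\varepsilon t_{j-1})/(16p)$,
$$\Big(1+\frac\varepsilon{16p}\Big)^{J-1}\le1+\varepsilon t_{J-1}\le T.$$
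Using $\log(1+x)\ge x/2$ on $[0,1]$, we obtain
$$J\le1+\frac{32p\log T}\varepsilon\le1+\frac H{16}\le\frac H8.\tag{4}$$

**Step 2: The attacked state.** The action set consists of $J$ groups of $K$ actions. Fix one action $a_0$. Let $x_0$ be a state that is absorbing under every action.

Let $D$ be the law with density $1-p+2px$ on $[0,1]$. Its mean is $1/2+p/6$. Its distribution function is $\Phi(x)=x-px(1-x)\ge x-\theta$.

- In instance $+$, action $a_0$ at $x_0$ has reward law $D$, and the other actions pay $0$. There is no attack.
- In instance $-$, all rewards at $x_0$ are uniform on $[0,1]$. For each action in group $j$ and each $u\in W_j$, the adversary draws $B_u\sim\operatorname{Bernoulli}(p)$. In the first $b_j$ such rounds with $B_u=1$, it reports an independent draw $C_u$ with density $2x$.

An action in group $j$ is corrupted at most $b_j\le\varepsilon t_{j-1}$ times, all after round $t_{j-1}$. So the attack is admissible.

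**Step 3: A deterministic comparison sequence.** Let $Y_1,Y_2,\dots$ be i.i.d. with law $D$, and let $v_0=q_0$. Recursively, define
$$X_t(Y)=F_t(Y_1+\gamma v_0,\dots,Y_t+\gamma v_{t-1}),$$
and let $v_t$ be a $(1-\beta)$-quantile of $X_t(Y)$. Thus
$$\mathbb P(X_t>v_t)\le\beta\le\mathbb P(X_t\ge v_t).$$

In instance $+$, let $Y$ be the rewards of $a_0$. With probability at least $5/6$, we have $X_t(Y)\le v_t$ for all $t\le T$. On this event, monotonicity and induction give
$$V_t^+(x_0)\le v_t\qquad\text{for all }t\le T.\tag{5}$$

**Step 4: The attacked run stays near this sequence.** Fix an action in group $j$. For every $u$, take independent $B_u$ and $C_u$ as above, and an independent uniform $U_u$. Set $Y_u=C_u$ if $B_u=1$, and $Y_u=U_u$ otherwise. The $Y_u$ are i.i.d. with law $D$.

Realize the clean rewards as $r_u=U_u$ for $u\in W_j$, and $r_u=\Phi(Y_u)$ elsewhere. These are i.i.d. uniform and independent of the variables that the adversary uses. Before $W_j$, we have $y_u\ge Y_u-\theta$. If $\sum_{u\in W_j}B_u\le b_j$, we also have $y_u=Y_u$ throughout $W_j$.

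By Bayes' rule,
$$\mathbb P(B_u=1\mid Y)=\frac{2pY_u}{1-p+2pY_u}\le2p.$$
Markov's inequality then gives
$$\mathbb P\Big(\sum_{u\in W_j}B_u>b_j\ \Big|\ Y\Big)\le\frac{2p\ell_j}{b_j+1}\le\frac12.$$
This includes the early windows, where $b_j=0$.

Call the action a *witness* for $t\in W_j$ if $X_t(Y)\ge v_t$ and $\sum_{u\in W_j}B_u\le b_j$. This event has probability at least $\beta/2$, independently across the group. Hence every $t\le T$ has a witness, except with probability at most $Te^{-K\beta/2}\le1/6$.

When all witnesses exist, we claim that
$$V_t^-(x_0)\ge v_t-j\theta\qquad\text{for all }t\in W_j,\ t\le T.\tag{6}$$
Argue by induction on $t$. Compare the targets of a witness for $t$ with $Y_u+\gamma v_{u-1}$. For $u\in W_j$, the deficit is at most $\gamma j\theta$. For earlier $u$, it is at most $\theta+\gamma(j-1)\theta$. Both are at most $j\theta$, so (2) gives $V_t^-(x_0)\ge X_t(Y)-j\theta\ge v_t-j\theta$.

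Place the two runs on one probability space. By (5) and (6), with probability at least $2/3$,
$$V_t^-(x_0)\ge V_t^+(x_0)-J\theta\qquad\text{for all }t\le T.\tag{7}$$

**Step 5: Forcing a wrong decision.** Add states $x_1,\dots,x_J$. Every action at $x_i$ leads to $x_{i-1}$. It pays $0$ in instance $+$ and $\theta$ in instance $-$. On the event (7), induction on $i$ using (2) gives
$$V_t^-(x_i)\ge V_t^+(x_i)-(J-i)\theta\qquad\text{for all }t\le T.$$
So the estimates at $x_J$ are at least as high in instance $-$ as in instance $+$. The true values have the opposite order. By (4) and $\gamma^J\ge7/8$,
$$\Gamma:=V^{*,+}(x_J)-V^{*,-}(x_J)\ge\gamma^J\frac{Hp}6-\frac{Jp}4\ge\frac{11}{96}Hp.$$

Add an absorbing state whose constant reward makes its value the midpoint of these two true values. Finally, add a start state $o$ with zero rewards. From $o$, action $a_0$ leads to $x_J$, and all other actions lead to the new absorbing state. The MDPs have $J+3\le H$ states and $JK\le2HT\log(6T)$ actions.

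At $o$, action $a_0$ is better than the others by $\gamma\Gamma/2$ in instance $+$, and worse by the same amount in instance $-$. Since $\gamma>21/22$, this amount is at least $Hp/20=\mathcal E$.

On the event (7), $Q_T^-(o,a_0)\ge Q_T^+(o,a_0)$, while the other entries at $o$ agree in the two runs. So at least one run has error at least $\mathcal E$ at $(o,a_0)$. Moreover, if run $+$ selects $a_0$, then so does run $-$, so at least one run selects a wrong action. Since (7) has probability at least $2/3$, both claims follow. ∎

**• Linear Target Rules.** We treat two reward classes together. Let $\rho=1$ for rewards in $[-1,1]$, and $\rho=1/2$ for rewards with $\mathbb Er^2\le1$. A *$p$-spike* is a reward that equals $M=p^{\rho-1}$ with probability $p$, and $0$ otherwise. It belongs to the class and has mean $p^\rho$.

We first adapt the standard two-point bound (see [2]) to a budget that must hold at every time.

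**Lemma 4 (Baseline).** *For any numbers of states, actions and channels, every algorithm has worst-case expected error at least $H\varepsilon^\rho/11$.*

*Proof.* Make all states absorbing. In one instance, all rewards are zero. In the other, one pair pays a $p$-spike with $p=\varepsilon/4$, and the adversary erases each spike if its budget permits.

Let $S_t$ count the spikes up to time $t$. The maximal inequality for the reverse martingale $S_t/t$ gives $\mathbb P(\sup_tS_t/t>\varepsilon)\le1/4$. So the two data sets coincide with probability at least $3/4$. The two expected errors therefore sum to at least $\frac34Hp^\rho\ge\frac3{16}H\varepsilon^\rho$. ∎

*Proof of Theorem 4.* We prove the more general bound
$$\sup\ \mathbb E\|Q_T-Q^*\|\ge cH\min\{1,\varepsilon\kappa\}^\rho.\tag{8}$$
If $H<60\log T$, then $\kappa\le61$ and Lemma 4 suffices. Otherwise, set
$$k=\min\Big\{m,\Big\lfloor\frac H{60\log T}\Big\rfloor\Big\},\qquad N=\Big\lceil\frac2{\varepsilon k}\Big\rceil,\qquad p=\frac1N,\qquad t_0=Nk,\qquad\theta=p^\rho.$$
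Then $\kappa/122\le k\le H/41$ and $p\ge\min\{1,\varepsilon k\}/4$. It suffices to find two instances whose expected errors sum to at least $H\theta/40$.

The states are $0$ and $1$, and each action forms a channel. State $0$ is absorbing and pays nothing, so its iterates stay zero. Below, $V_t$ means $V_t(1)$.

Define a random decreasing sequence of rounds, starting from $\tau_{-1}=T+1$. If $\tau_{i-1}=t+1$, let $\tau_i=u$ with probability $w_{t,u}$, and stop with the remaining probability. By unrolling, if $f_0=0$ and $f_t=\sum_uw_{t,u}[\psi(t,u)+\gamma f_{u-1}]$, then
$$f_T=\mathbb E\sum_{i\ge0}\gamma^i\psi(\tau_{i-1}-1,\tau_i).\tag{9}$$
The same holds with inequalities in either direction. Let
$$\mu=\mathbb E\sum_{i\ge0}\gamma^i\mathbf 1\{\tau_i>t_0\}.$$

**Case I: $\mu\ge H/20$.** Make state $1$ absorbing, and put $\theta_u=p\min\{M,G_u\}\in[0,\theta]$.

In instance $+$, action $1$ pays a $p$-spike, the other actions pay zero, and there is no attack. Action $1$ always attains the maximum. By (9), the expected error is at least
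$$H\theta-\mathbb EV_T^+\ge\mathbb E\sum_i\gamma^i(\theta-\theta_{\tau_i})\mathbf 1\{\tau_i>t_0\}.\tag{10}$$

In instance $-$, all clean rewards are zero. For $i\ge0$, split $(2^it_0,2^{i+1}t_0]$ into $k$ windows of length $2^iN$, owned by actions $1,\dots,k$. At most $k\log_2T\le H/40$ windows meet $[1,T]$. The adversary picks a uniformly random residue modulo $N$. In rounds with that residue, it reports $M$ for the current owner at state $1$. By a time $t$ in block $i$, each channel has been altered fewer than $2^{i+1}\le2t/t_0\le\varepsilon t$ times.

Bound $V_t^-$ from below by the entry of the current owner, or of any action if $t\le t_0$. This gives
$$\mathbb EV_t^-\ge\sum_uw_{t,u}\big[\theta_u\mathbf 1\{u\text{ and }t\text{ share a window}\}+\gamma\,\mathbb EV_{u-1}^-\big].$$
In (9), a round $\tau_i>t_0$ fails this indicator only if it is the sequence's first visit to its window. Hence
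$$\mathbb EV_T^-\ge\mathbb E\sum_i\gamma^i\theta_{\tau_i}\mathbf 1\{\tau_i>t_0\}-\frac{H\theta}{40}.\tag{11}$$
Adding (10) and (11) gives at least $\theta(\mu-H/40)\ge H\theta/40$.

**Case II: $\mu<H/20$.** Now the rule relies too heavily on early rounds, and no attack is needed. We use the pair of MDPs behind the lower bound in [8]. At state $1$, action $1$ pays $1$. It moves to state $0$ with probability $q$, and otherwise stays. The other actions pay zero and move to state $0$. Compare
$$q=\frac1H\quad\text{and}\quad q'=\frac{1+\eta}H,\qquad\text{where }\eta=\min\Big\{1,\frac12\sqrt{\frac H{t_0}}\Big\}.$$
Since $H/t_0=pH/k\ge4p$, we have $\eta\ge\sqrt p\ge\theta$. The optimal value at state $1$ is $H/(1+\gamma Hq)$, so the two values differ by at least $\gamma\eta H/6\ge\eta H/8$.

The Kullback–Leibler divergence per round is at most $(q'-q)^2/(q(1-q))\le2\eta^2/H$. By Pinsker's inequality, the first $t_0$ rounds can be coupled to agree with probability at least $1/2$.

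Condition on any such common history, and let $e_t$ be the absolute difference between the two conditional means of $V_t$. The targets agree for $u\le t_0$. For $u>t_0$, the conditional mean target of action $1$ is $1+\gamma(1-q)\mathbb EV_{u-1}$, with $q'$ in place of $q$ in the second run. All iterates lie in $[0,H]$, so
$$e_t\le\sum_uw_{t,u}\big[\eta\mathbf 1\{u>t_0\}+\gamma e_{u-1}\big].$$
By (9), $e_T\le\eta\mu<\eta H/20$. The two expected errors therefore sum to at least $\frac12\eta H(\frac18-\frac1{20})\ge H\theta/40$. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $n=\lfloor\sqrt T\rfloor$ and $\delta=1/T$. Then $L=O(\log T)$ and $H^3/\varepsilon^2\le T^{3/8}$, so the statistical term is $O(\varepsilon H)$. The error never exceeds $2H$, so the failure event also contributes $O(\varepsilon H)$.

The first lower bound follows from Theorem 3 and Lemma 4 if $T\le e^{H/32}$, and from Lemma 4 alone otherwise. The second is Theorem 4. All the instances have at most $T^3$ pairs. ∎

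## 7. Extension to Unbounded Rewards

Now assume only $\mathbb E\,r_t(s,a)^2\le1$. Up to scaling, this is the heavy-tailed model of [1].

> **Theorem 5.** Let $\bar\varepsilon=\varepsilon\min\{m,\lambda_T\}$ and $x=\bar\varepsilon+HL/n$. With $G=\max\{1,x^{-1/2}\}$ and probability at least $1-\delta$, Algorithm 1 satisfies
> $$\|Q_T-Q^*\|=O\Big(H\min\{1,\sqrt{\bar\varepsilon}\}+H^{5/2}\sqrt{L/n}\Big).$$
> For $n=\lfloor\sqrt T\rfloor$, we have $\bar\varepsilon\le4\varepsilon\kappa$. Conversely, every linear target rule, with any thresholds $G_t$, has worst-case expected error $\Omega(H\min\{1,\sqrt{\varepsilon\kappa}\})$.

*Proof.* Since $(|r|-G)_+\le r^2/(4G)$, we have $\|Q^G-Q^*\|\le H/(4G)$. If $x\le1$, Lemmas 2 and 3 bound the total error by $13H\sqrt x+13H^{5/2}\sqrt{L/n}$. If $x>1$, then $G=1$ and the error is at most $2H$. In both cases the stated bound follows. The converse is (8) with $\rho=1/2$. ∎

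For $m=1$ and $n=T$, Theorem 5 gives the rate of [1] with a single table. With separate budgets and polynomially many rounds, the best linear rule has corruption error $\min\{H,H^{3/2}\sqrt\varepsilon\}$ up to a logarithmic factor. The history-based guarantee remains $H\sqrt\varepsilon$.

## 8. Conclusion

When all rewards are corrupted in the same rounds, clipping alone gives Q-learning the optimal corruption error. When the adversary can stagger its corruptions across actions, the best target rule behaves as if the corruption fraction were larger by a factor of order $1+H/\log T$. Reusing rewards removes this factor.

Two cases remain open for nonlinear target rules. One is the exact rate with few channels or few actions. The other is the exact rate under heavy tails, where Theorem 3 and Lemma 4 still apply but do not always match Theorem 5.

## References

[1] S. Maity and A. Mitra. Robust Q-learning under corrupted rewards. arXiv:2409.03237, 2024.

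[2] S. Maity and A. Mitra. Corruption-tolerant asynchronous Q-learning with near-optimal rates. ICML, 2026. arXiv:2509.08933.

[3] S. Maity and A. Mitra. Robust asynchronous Q-learning under reward and state corruption via batching. arXiv:2607.20822, 2026.

[4] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.

[5] M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

[6] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.

[7] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 2003.

[8] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[9] X. Zhang, Y. Ma, A. Singla, and X. Zhu. Adaptive reward-poisoning attacks against reinforcement learning. ICML, 2020.

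[10] S. Cayci and A. Eryilmaz. Provably robust temporal difference learning for heavy-tailed rewards. arXiv:2306.11455, 2023.

[11] W. Liu, J. Tu, X. Chen, and Y. Zhang. Online estimation and inference for robust policy evaluation in reinforcement learning. arXiv:2310.02581, 2023.

[12] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

[13] F. Alqallaf, S. Van Aelst, V. J. Yohai, and R. H. Zamar. Propagation of outliers in multivariate data. *Annals of Statistics*, 2009.

[14] Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos. On robust mean estimation under coordinate-level corruption. arXiv:2002.04137, 2020.

[15] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 2021.

[16] S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.
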